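# The Exact Query Exponent of Global Nonconvex Proximal Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many evaluations of the proximal operator of a nonconvex function are needed to find the *global* minimizer of its sum with a known quadratic. We determine the exponential order of this number, including the constant in the exponent, in two settings. First, suppose that the objective grows quadratically and that its normalized sublevel sets have Gaussian width at most $\sqrt W$. Then $\exp((\tfrac12+o(1))W)$ evaluations are necessary and sufficient. Second, consider recovering a point of an arbitrary closed set from $m$ Gaussian measurements, where the feasible directions have width at most $\sqrt W$. For $m/W\to\rho\in(1,2)$, the answer is $\exp(W-m/2+o(W))$. This range extends down to the limit of identifiability. Both results hold in dimension $n$ when $\ln n\ll W\ll n$, and the lower bounds apply to all randomized algorithms. A single algorithm attains both exponents. It uses proximal steps to exclude candidate minimizers, and chooses the steps by stochastic localization.

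## I. INTRODUCTION

Sparse recovery, low-rank estimation and the inner step of proximal Newton methods all lead to the problem

$$\min_{x\in\mathbb R^n} f(x):=q(x)+h(x).\tag{1}$$

Here $q$ is a known quadratic with Hessian $Q\succeq0$. The function $h$ is proper, lower semicontinuous and bounded below, and it may be nonconvex. It is accessed through

$$\operatorname{prox}_{\tau h}(z):=\arg\min_x\Big\{h(x)+\frac1{2\tau}\|x-z\|^2\Big\}.\tag{2}$$

When $Q\succ0$, solving (1) amounts to evaluating a scaled proximal operator.

Zhou and Dai [1] approach (1) by combining the exact Hessian with proximal steps longer than $1/\|Q\|$. Their analysis concerns critical points. Their experiments show more: from random starts, the method recovers signals that competing methods miss. This raises the question studied here. If $q$ is completely known and steps of any length are allowed, what does it cost to reach the global solution?

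### A. Brief Review of the Literature

For convex $h$, fast evaluation of scaled proximal operators is possible under structural assumptions [2], [3]. For example, if $Q$ is the identity plus a rank-one matrix, (1) reduces to scalar root finding [2]. For nonconvex $h$, Newton-type methods [1], [4] seek critical points. Global methods based on minorants or space partitions [5], [6] find minimizers, but generic covering bounds are exponential in $n$.

More is known when $h$ is the indicator of a set and $q$ fits $m$ Gaussian measurements. Let $w$ be the width of the feasible directions. For convex sets, recovery becomes possible at $m\approx w^2$ [7], [8]. The closest work to ours is the time–data tradeoff of Oymak, Recht and Soltanolkotabi [9]. They prove that projected gradient converges for $m$ above roughly $w^2$ on convex sets, and above roughly $32w^2$ on nonconvex sets. Deterministic guarantees under restricted isometry appear in [10], [11]. These results do not say what recovery costs when the data are too few for such iterations. Superpolynomial tradeoffs have been studied for particular models, such as sparse PCA [12], with lower bounds supported by the low-degree heuristic. We know of no earlier matching exponents for (1).

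Several of our tools are borrowed. Stochastic localization is due to Eldan [13], who also used it to decompose measures at a small entropy cost [14]. Counting surviving candidates is the halving argument [15], and paraboloid cuts appear in [5]. Our variance-penalized objective is a form of the proximal hull [16], [17], and a similar penalty occurs in Q-aggregation [18]. The inner loop is projected online gradient ascent [19]. The lower bounds follow the classical pattern of hiding a random point from an oracle [20].

### B. Contributions

1. We give an algorithm that finds the global minimizer of (1) under a growth condition. Its number of calls is polynomial in $n$, nearly linear in the number of correct digits, and exponential only in an effective dimension (Theorem 1). The main new ingredient is a localization process centered at the geometric median. It converts entropy into Gaussian correlation with the optimal constant.

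2. We determine the exponent $W/2$ for the nonconvex scaled proximal operator (Theorem 2). It does not depend on the quadratic growth constant. It is already attained when $Q$ is the identity plus a rank-one matrix.

3. We determine the time–data tradeoff for nonconvex recovery (Theorem 3). On the exponential scale, each measurement between $W$ and $2W$ divides the optimal number of projections by $\sqrt e$.

These are results on oracle complexity. The algorithm stores a net of a ball, so its work between calls is exponential. The lower bounds concern general-purpose methods and do not exclude faster methods for a particular $h$.

### C. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_+=\max\{a,0\}$. The vector $g$ is standard Gaussian in $\mathbb R^n$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The symbol $K_\eta$ denotes a constant that depends only on $\eta$ and may change between occurrences.

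## II. PRELIMINARIES

*Definition 1 (Oracle algorithm):* An algorithm knows $q$ and may be randomized. In one *call* it chooses $z$ and $\tau>0$. It receives a point $p\in\operatorname{prox}_{\tau h}(z)$ and the value $h(p)$. Ties are resolved by an arbitrary fixed Borel rule. Only calls are counted.

*Definition 2 (Gaussian width):* For bounded $\mathcal D\subset\mathbb R^n$, let $w(\mathcal D)=\mathbb E\sup_{v\in\mathcal D\cup\{0\}}\langle g,v\rangle$.

*Definition 3 (Gaussian growth):* Fix $x^\star\in\operatorname{dom}h$, a step $\tau>0$ and a level $f_0\le f(x^\star)$. A *mixture* is a finitely supported random vector $X$ in $\operatorname{dom}h$. Put

$$d_X=\mathbb EX-x^\star,\qquad F(X)=\operatorname{Var}X+2\tau\big(q(\mathbb EX)+\mathbb Eh(X)-f_0\big).$$

For $\alpha,W>0$, we say that $f$ has *$(\alpha,W)$-growth* if, with probability at least $1/2$ over $g$,

$$F(X)\ge\alpha\|d_X\|^2+\frac{\langle g,d_X\rangle_+^2}{W}\quad\text{for all mixtures }X.\tag{3}$$

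The *slack* is $\zeta=2\tau(f(x^\star)-f_0)$.

In particular, (3) gives $F(X)\ge\alpha\|d_X\|^2$. If $\zeta=0$, constant mixtures then show that $x^\star$ is the unique global minimizer. Positive slack will accommodate noise. The second term in (3) says that the directions of slow growth have effective dimension $W$. Section IV derives (3) from standard hypotheses.

### A. A Proximal Step from the Exclusion Angle

Fix a center $c$, a trial level $\phi\le f_0$ and a factor $\gamma\in(0,1)$. Define

$$\begin{aligned}\psi(x)&=2\tau\big(h(x)+q(c)+\langle\nabla q(c),x-c\rangle-\phi\big),\\ P_u(x)&=\|x-c\|^2-2\langle u,x-c\rangle,\\ \Gamma&=2\tau(f_0-\phi).\end{aligned}$$

For any tilt $u$, the single call

$$p\in\operatorname{prox}_{\gamma\tau h}\big(c-\gamma\tau\nabla q(c)+u\big)\tag{4}$$

minimizes $\gamma\psi+P_u$ and reveals its minimum value $v(u)$. Convexity of $q$ gives $\psi(x^\star)\le\zeta+\Gamma$. Hence

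$$P_u(x^\star)\ge v(u)-\zeta-\Gamma.\tag{5}$$

Thus a large value $v(u)$ excludes $x^\star$ from a ball. This holds for every step length, whether or not the surrogate majorizes $q$.

## III. THE LOCALIZE-AND-CUT ALGORITHM AND COMPLEXITY ANALYSIS

Assume $(\alpha,W)$-growth with $0<\eta\le\alpha\le1-\eta$, and set $\delta=\eta^2/26$. Increasing $W$ weakens (3), so we assume $W\ge9/(\eta\delta^2)$. This affects only the constant in Theorem 1. Set

$$\begin{gathered}\gamma=1-\delta^2,\qquad \ell=1+\tau\|Q\|,\qquad \Lambda=19\ell\sqrt{n\ell}/\delta,\\ T=(1+\eta)^2(1-\alpha)W,\qquad D=6\delta^{-4}\exp\big(T/2+\sqrt{T/\delta^3}\big).\end{gathered}$$

Note that $T\ge1$ and $\delta<1/100$.

The algorithm maintains a ball with center $x$ and radius $r$, together with a level $\phi$. Replacing $f$ by $z\mapsto f(x+rz)/r^2$ turns this ball into the unit ball. The change preserves $Q,\tau,\alpha,W$ and the oracle model, and it divides $F,\zeta,\Gamma$ by $r^2$. In these units we will maintain

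$$\|x^\star\|\le1,\qquad0\le\Gamma\le3,\qquad\zeta\le\delta^2.\tag{6}$$

### A. Localization and Probing

The first lemma reweights a measure so that its mean correlates with a Gaussian vector. The weights increase by a factor of about $e^{T/2}$ at most.

*Lemma 1:* Let $\pi$ be a probability measure on a finite subset of the unit ball, with mean $\bar c$. There is a random probability measure $\nu$ on the same set, coupled with a standard Gaussian vector $g$, whose mean $c$ and variance $s^2$ satisfy:

1. $\mathbb Ec=\bar c$ and $\mathbb E\langle g,c\rangle\ge\sqrt T(\mathbb Es-2\delta)$;
2. $\mathbb E\langle g,c-z\rangle^2\le16T$ for every fixed $z$ in the unit ball;
3. $\nu\le D\pi$ pointwise, with probability at least $1-2\delta^3$.

*Proof:* See Appendix B. ∎

The average of $P_u$ under $\nu$ is $s^2$ for every $u$. A tilt with $v(u)$ sufficiently above $s^2$ therefore excludes part of $\nu$. The following procedure searches for one.

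> **Probe$(c,s)$.** Set $u_1=0$ and $k=\lceil\Lambda^2/\delta^4\rceil$. For $i=1,\dots,k$:
>
> 1. Obtain $p_i$ from (4) with $u=u_i$.
> 2. If $v(u_i)>s^2+4\delta^2$, stop and return the *cut* $u_i$.
> 3. Otherwise, let $u_{i+1}$ be the projection of $u_i-\delta^2(p_i-c)$ onto $\{\|u\|\le\Lambda\}$.

*Lemma 2:* Assume (6), $\|c\|\le1$ and $0\le s\le1$. If the probe returns no cut, then the uniform mixture $X$ of $p_1,\dots,p_k$ satisfies

$$\|\mathbb EX-c\|\le\delta/\sqrt n,\qquad F(X)+\Gamma\le s^2+8\delta^2.\tag{7}$$

*Proof:* See Appendix C. ∎

If cuts are rare, the oracle supplies mixtures whose means correlate with $g$ as strongly as in Lemma 1. The growth condition permits this only when $x^\star$ is close to $\bar c$. Failure to cut is thus also progress.

*Lemma 3:* Assume (6), and draw $\nu$ as in Lemma 1. If Probe$(c,s)$ returns a cut with probability at most $\delta^2$, then

$$\|\bar c-x^\star\|\le1-\eta^2/2\quad\text{and}\quad\Gamma\le2.$$

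*Proof:* See Appendix D. ∎

### B. Algorithm Development

Algorithm 1 deletes candidates until none remain or deletions become rare. In the first case it raises the level. In the second it shrinks the ball. The integer $H$ is specified in Appendix E.

> **Algorithm 1: Localize and Cut**
>
> **Input:** center $x$, radius $r$, level $\phi$, accuracy $\varepsilon$, and the parameters above.
>
> **While** $r>\varepsilon$:
>
> 1. Rescale to the unit ball. Let $S$ be a $\delta^2/(3\Lambda)$-net in that ball, with at most $(7\Lambda/\delta^2)^n$ points.
> 2. Repeat the following until $S$ is empty or $H$ consecutive draws produce no deletion.
>    - Draw $\nu$ by Lemma 1, with $\pi$ uniform on $S$.
>    - If $\nu\le D\pi$, run Probe$(c,s)$.
>    - If a cut $u$ is returned, delete all $z\in S$ with $P_u(z)\le s^2+\delta^2$.
> 3. Return to the original units.
>    - If $S$ is empty, increase $\phi$ by $\delta^2r^2/(2\tau)$. Abort if this has happened more than $3/\delta^2$ times at the current radius.
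>    - Otherwise, replace $x$ by the mean of $S$ and $r$ by $(1-\eta^2/2)r$.
>
> **Output:** $x$.

### C. The Complexity Analysis

*Theorem 1:* Suppose that $f$ has $(\alpha,W)$-growth at $x^\star$ with step $\tau$, where $0<\eta\le\alpha\le1-\eta$. Let the initial data satisfy

$$\|x^0-x^\star\|\le r_0,\qquad0\le2\tau(f_0-\phi_0)\le3r_0^2.$$

Let $0<\varepsilon<r_0$ with $\varepsilon\ge26\sqrt\zeta/\eta^2$. Put $J=1+\ln(r_0/\varepsilon)$ and let $\chi\in(0,1)$. With probability at least $1-\chi$, Algorithm 1 returns a point within $\varepsilon$ of $x^\star$. It makes at most

$$K_\eta\,n^3(1+\tau\|Q\|)^5\,\exp\Big((1+3\eta)\frac{(1-\alpha)W}{2}\Big)\,J\ln\frac{2J}{\chi}\tag{8}$$

calls.

*Proof:* See Appendix E. ∎

The algorithm does not need to know the optimal value, and $\zeta=0$ allows every accuracy.

## IV. EXACT EXPONENTS

Throughout this section, $n\to\infty$ and

$$\ln n=o(W),\qquad W=o(n),\qquad0<\varepsilon\le\tfrac12,\qquad\ln\ln(e/\varepsilon)=o(W).\tag{9}$$

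The *complexity* of a class is the least budget of calls with which some algorithm, on every instance of the class, returns a point within $\varepsilon$ of $x^\star$ with probability at least $2/3$.

### A. The Nonconvex Scaled Proximal Operator

Suppose that (1) has a unique minimizer $x^\star$ and that $L=\lambda_{\max}(Q)-\lambda_{\min}(Q)>0$. Its normalized sublevel sets are described by

$$\mathcal D_f=\left\{\frac{x-x^\star}{\sqrt{2(f(x)-f(x^\star))/L}}:\ x\in\operatorname{dom}h,\ x\ne x^\star\right\}.$$

Fix $\kappa\ge3$. Let $\mathsf N_{\rm prox}$ be the complexity of the class with

$$f(x)-f(x^\star)\ge\frac L{2\kappa}\|x-x^\star\|^2\ \text{ for all }x,\qquad w(\mathcal D_f)^2\le W,$$

normalized by $\|x^\star\|\le1$ and $0\le f(x^\star)\le L$.

*Theorem 2:* Under (9),

$$\ln\mathsf N_{\rm prox}=\big(\tfrac12+o(1)\big)W.$$

The lower bound already holds for $Q=I+e_1e_1^T$ and indicator functions $h$.

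*Proof:* See Appendix F. ∎

Thus a matrix for which the convex problem is one-dimensional [2] attains the worst nonconvex exponent.

### B. Nonconvex Signal Recovery

Let $C\subset\mathbb R^n$ be closed, and let $x^\star\in C$ with $\|x^\star\|\le1$. Assume

$$w(\mathcal D_C)^2\le W,\qquad\mathcal D_C=\left\{\frac{x-x^\star}{\|x-x^\star\|}:\ x\in C\setminus\{x^\star\}\right\}.$$

This is the width used in [9]. A matrix $A\in\mathbb R^{m\times n}$ with independent standard Gaussian entries is drawn after $(C,x^\star)$ is fixed. The algorithm receives $A$ and $y=Ax^\star$. Here $q(x)=\frac12\|Ax-y\|^2$, and each call is a projection onto $C$. Let $\mathsf N_{\rm rec}$ be the complexity of this class, with the success probability also taken over $A$.

*Theorem 3:* Assume (9) and $m/W\to\rho\in(0,\infty)$.

1. If $\rho>1$, then
$$\ln(1+\mathsf N_{\rm rec})=\Big(W-\frac m2\Big)_++o(W).$$
2. If $\rho<1$ and $\varepsilon\le\frac12\sqrt{1-\rho}$, then $\mathsf N_{\rm rec}=\infty$ for large $n$.
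3. For $\rho>1$ and $\theta>0$, there is a constant $K$ with the following property. Suppose that $y$ is perturbed by an arbitrary vector of norm at most a known $\sigma$. Then $\exp((W-m/2)_++\theta W)$ calls suffice for large $n$, provided that $\varepsilon\ge K\sigma/\sqrt W$.

*Proof:* See Appendix G. ∎

As $\rho$ decreases to $1$, the exponent tends to the finite value $W/2$, although recovery is impossible for every $\rho<1$. The proof uses a step of order $1/W$, whereas $1/\|Q\|$ is of order $1/n$. The long steps explored in [1] therefore have a counterpart in the optimal method.

## V. CONCLUSION

We have determined the query exponent of global minimization for a quadratic plus a nonconvex proximable term, and its dependence on the number of Gaussian measurements in recovery problems. Two questions remain. One is whether the same exponents can be attained in total running time. The other is to find the exponents when $W$ is proportional to $n$.

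## APPENDIX A: PRELIMINARIES OF PROOFS

**Gaussian variance.** A $b$-Lipschitz function of $g$ has variance at most $b^2$, by the Gaussian Poincaré inequality.

**Spherical caps.** Let $U$ be uniform on the unit sphere of $\mathbb R^d$, let $\|v\|=1$, and let $0\le t\le1/2$. Then

$$\frac1{2d}(1-t^2)^{d/2}\le\mathbb P(\langle v,U\rangle\ge t)\le e^{-dt^2/2}.\tag{10}$$

The upper bound is [21, Lemma 2.2]. For the lower bound, the cap has at least the area of its flat base, and the sphere has area at most $2d$ times the volume of the unit $(d-1)$-ball.

**Gordon's comparison** ([22], in the form of [23, Theorem 3(i)]). Let $\mathcal K\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact, and let $\Xi$ be continuous on $\mathcal K$. Let $A,g_1,g_2$ have independent standard Gaussian entries. For every $t$,

$$\begin{aligned}&\mathbb P\Big(\min_{v\in\mathcal K}\max_{u\in\mathcal U}\{\langle u,Av\rangle+\Xi(v)\}<t\Big)\\&\quad\le2\,\mathbb P\Big(\min_{v\in\mathcal K}\max_{u\in\mathcal U}\{\|v\|\langle g_1,u\rangle+\|u\|\langle g_2,v\rangle+\Xi(v)\}\le t\Big).\end{aligned}\tag{11}$$

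**Hiding a point.** Let $C_0$ be a nonempty closed subset of the unit sphere, and let $x^\star$ be a random unit vector. Let $h$ be the indicator of $C_0\cup\{x^\star\}$. The oracle answers as a fixed oracle for $C_0$ unless $x^\star$ is strictly closer to the query. Say that $z$ *hits* if

$$\langle z,x^\star\rangle>\max_{x\in C_0}\langle z,x\rangle\quad\text{or}\quad\|z-x^\star\|\le\tfrac12.$$

Condition on data that determine the input and the random choices of an algorithm with $N$ calls. Suppose that every fixed $z$ hits with conditional probability at most $p$. Then

$$\text{the conditional success probability is at most }(N+1)p.\tag{12}$$

Indeed, running the algorithm against $C_0$ fixes its queries and its output. If none of these points hits, the true run is identical and fails.

## APPENDIX B: PROOF OF LEMMA 1

**The process.** Let $S$ be the support of $\pi$. For a probability measure $\mu$ on $S$, define

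$$M(\mu)=\min_{a\in\mathbb R^n}\sum_x\mu(x)\sqrt{\|x-a\|^2+\delta^2}.$$

This is a minimum of linear functions of $\mu$, so it is concave. The objective is smooth and coercive, with positive definite Hessian. Its minimizer $a_\mu$ is therefore unique and depends smoothly on $\mu$. Put

$$b_\mu(x)=\frac{x-a_\mu}{\sqrt{\|x-a_\mu\|^2+\delta^2}}.$$

Then $\|b_\mu(x)\|\le1$, and optimality gives $\sum_x\mu(x)b_\mu(x)=0$. In particular, $a_\mu$ lies in the convex hull of $S$. Also,

$$\sum_x\mu(x)\langle x,b_\mu(x)\rangle=\sum_x\mu(x)\langle x-a_\mu,b_\mu(x)\rangle\ge M(\mu)-\delta.\tag{13}$$

Let $B_t$ be a standard Brownian motion in $\mathbb R^n$, and solve

$$d\pi_t(x)=\pi_t(x)\langle b_t(x),dB_t\rangle,\qquad b_t=b_{\pi_t},\quad\pi_0=\pi.\tag{14}$$

To see that a solution exists, extend $b_\mu$ to positive weights by normalizing them. In the variables $\ln\pi_t(x)$, the coefficients are then bounded and Lipschitz, so there is a global strong solution. The identity $\sum_x\pi_t(x)b_t(x)=0$ preserves total mass. Thus $\pi_t$ is a martingale of probability measures.

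Set $g=B_T/\sqrt T$. Given the path $B$, draw $Y$ from $\pi_T$. Partition $S$ into cells according to the value of $\lfloor\|x-a_{\pi_T}\|/\delta\rfloor$ and according to whether

$$\ln\frac{\pi_T(x)}{\pi(x)}\le\frac T2+\sqrt{T/\delta^3}.\tag{15}$$

There are at most $6/\delta$ cells. Let $\nu$ be $\pi_T$ conditioned on the cell of $Y$. Then $c$ is the conditional expectation of $Y$ given $B$ and that cell.

**Claim 1.** We have $\mathbb Ec=\mathbb EY=\bar c$. The Itô isometry, (13) and concavity of $M$ give

$$\mathbb E\langle B_T,c\rangle=\mathbb E\Big\langle B_T,\sum_x\pi_T(x)x\Big\rangle=\mathbb E\int_0^T\sum_x\pi_t(x)\langle x,b_t(x)\rangle\,dt\ge T\big(\mathbb EM(\pi_T)-\delta\big).$$

Every point of the chosen cell is within $\|Y-a_{\pi_T}\|+\delta$ of $a_{\pi_T}$, so this quantity bounds $s$. Hence $\mathbb Es\le\mathbb EM(\pi_T)+\delta$, and the claim follows.

**Claim 2.** Conditional on $Y=x$, the law of $B$ has density $\pi_T(x)/\pi(x)$ with respect to Wiener measure. By (14) and Girsanov's theorem,

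$$\tilde B_t=B_t-\int_0^tb_{t'}(x)\,dt'$$

is then a Brownian motion. So $g$ is a standard Gaussian vector plus a vector of norm at most $\sqrt T$. Since $\|x-z\|\le2$, the conditional $L^2$ norm of $\langle g,x-z\rangle$ is at most $2+2\sqrt T\le4\sqrt T$. Average over $Y$ and apply conditional Jensen to replace $Y$ by $c$.

**Claim 3.** Under the same conditioning,

$$\ln\frac{\pi_T(x)}{\pi(x)}=\int_0^T\langle b_t(x),d\tilde B_t\rangle+\frac12\int_0^T\|b_t(x)\|^2dt.$$

The first term has mean zero and variance at most $T$. The second is at most $T/2$. By Chebyshev's inequality, (15) fails at $Y$ with probability at most $\delta^3$. The chosen cell has $\pi_T$-mass below $\delta^4/6$ with probability at most $\delta^3$. Outside these two events, $\nu\le D\pi$. ∎

## APPENDIX C: PROOF OF LEMMA 2

For any mixture $X$, write $e_X=\mathbb EX-c$ and $G(X)=\mathbb E[\psi(X)+\|X-c\|^2]$. Expanding $q$ gives

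$$G(X)=F(X)+\Gamma+\|e_X\|^2-\tau e_X^TQe_X\ge F(X)+\Gamma-\ell\|e_X\|^2.\tag{16}$$

We first derive a lower bound that is linear in $\|e_X\|$. The functional $G$ is linear in the law of $X$, and $G(x^\star)\le\zeta+\Gamma+4\le8$. Mix $X$, with weight $t=1/(1+\|e_X\|)$, and the constant $x^\star$, with weight $1-t$. The resulting mean is within $3$ of $c$. Since $F,\Gamma\ge0$, (16) gives $tG(X)+8\ge-9\ell$. Therefore

$$G(X)\ge-17\ell(1+\|e_X\|).\tag{17}$$

Now let $X$ be the mixture in the lemma. For $\|u\|\le\Lambda$, nonexpansiveness of the projection gives

$$\|u_{i+1}-u\|^2\le\|u_i-u\|^2-2\delta^2\langle u_i-u,p_i-c\rangle+\delta^4\|p_i-c\|^2.$$

Sum over $i$, and choose $u$ with $\langle u,e_X\rangle=-\Lambda\|e_X\|$. Since $k\ge\Lambda^2/\delta^4$, we obtain

$$-\frac2k\sum_i\langle u_i,p_i-c\rangle\ge2\Lambda\|e_X\|-\delta^2-\delta^2\,\mathbb E\|X-c\|^2.$$

No cut was returned, so $\gamma\psi(p_i)+P_{u_i}(p_i)\le s^2+4\delta^2$ for every $i$. Averaging and using $\gamma=1-\delta^2$ yields

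$$\gamma G(X)+2\Lambda\|e_X\|\le s^2+5\delta^2\le2.\tag{18}$$

By (17) and $\Lambda\ge17\ell$, this implies $\Lambda\|e_X\|\le19\ell$. Thus $\|e_X\|\le\delta/\sqrt{n\ell}$. Finally, (16) and (18) give

$$F(X)+\Gamma\le\frac{s^2+5\delta^2}{1-\delta^2}+\delta^2\le s^2+8\delta^2.\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 3

Put $\beta=\sqrt{(1-\alpha)/W}\le1$. Then

$$1-\alpha+\eta^2\le\beta\sqrt T=(1+\eta)(1-\alpha)\le1.\tag{19}$$

Define

$$Z(g)=\max\Big\{0,\ \sup_{X:\,F(X)\le4}\big(\alpha\|d_X\|+\beta\langle g,d_X\rangle-\sqrt{F(X)}\big)\Big\}.$$

By Cauchy–Schwarz,

$$\alpha\|d\|+\beta\langle g,d\rangle\le\big(\alpha\|d\|^2+\langle g,d\rangle_+^2/W\big)^{1/2}.$$

So (3) implies $\mathbb P(Z=0)\ge1/2$. In the supremum we have $\|d_X\|\le2/\sqrt\alpha$, so $Z$ is $2/\sqrt{\eta W}$-Lipschitz. Hence

$$\tfrac12(\mathbb EZ)^2\le\operatorname{Var}Z\le\frac4{\eta W},$$

and $\mathbb EZ\le\delta$.

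We now bound the expectation of

$$R=\alpha\|c-x^\star\|+\beta\langle g,c-x^\star\rangle-s$$

from both sides. Jensen's inequality, Lemma 1(1), the bound $s\le1$ and (19) give

$$\mathbb ER\ge\alpha\|\bar c-x^\star\|-(1-\beta\sqrt T)\mathbb Es-2\delta\ge\alpha\|\bar c-x^\star\|-\alpha+\eta^2-2\delta.\tag{20}$$

Let $\mathcal B$ be the event that a cut is returned. By Lemma 1(2) and Cauchy–Schwarz,

$$\mathbb E[R\,1_{\mathcal B}]\le2\delta^2+4\beta\sqrt T\,\delta\le5\delta.$$

Outside $\mathcal B$, Lemma 2 supplies a mixture with $\sqrt{F(X)}\le s+3\delta\le2$ and $\|\mathbb EX-c\|\le\delta/\sqrt n$. There,

$$R\le Z(g)+4\delta+\delta\|g\|/\sqrt n.$$

The right side is nonnegative and has expectation at most $6\delta$. Thus $\mathbb ER\le11\delta$. Together with (20), this gives

$$\alpha\|\bar c-x^\star\|\le\alpha-\eta^2+13\delta=\alpha-\eta^2/2.$$

The first claim follows because $\alpha\le1$. Since $\mathbb P(\mathcal B)<1$, some outcome satisfies (7), and so $\Gamma\le1+8\delta^2\le2$. ∎

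## APPENDIX E: PROOF OF THEOREM 1

**Each cut deletes a definite fraction.** On the unit ball, $P_u\ge-4\Lambda$, and its $\nu$-average is $s^2$. If the deleted set has $\nu$-mass $a$, then

$$s^2\ge-4\Lambda a+(1-a)(s^2+\delta^2).$$

Hence $a\ge\delta^2/(5\Lambda)$. Since $\nu\le D\pi$, the cut deletes at least the fraction $\vartheta=\delta^2/(5\Lambda D)$ of $S$.

There are at most $2J/\eta^2$ radii, and at most $4/\delta^2$ passes through the outer loop per radius. The total number of nonempty sets $S$ visited is therefore at most

$$N_0=\frac{8J}{\eta^2\delta^2}\Big(1+\frac n\vartheta\ln\frac{7\Lambda}{\delta^2}\Big).$$

Take $H=\lceil2\delta^{-2}\ln(N_0/\chi)\rceil$. The number of calls is at most

$$N_0Hk\le K_\eta\,n^{5/2}\ell^{9/2}\ln^2(2n\ell)\,WD\,J\ln(2J/\chi).$$

As $\eta\le1/2$, the exponent in (8) exceeds $T/2$ by at least $\eta^2W/4$. This difference absorbs the factor $W\exp\sqrt{T/\delta^3}$, up to a constant $K_\eta$. The bound (8) follows.

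It remains to maintain (6). It holds initially. Its last inequality holds whenever $r>\varepsilon$, by the assumption on $\varepsilon$.

**Raising the level is safe.** Suppose that $\Gamma\le\delta^2$. By (5), every cut satisfies $P_u(x^\star)>s^2+2\delta^2$. The function $P_u$ is $3\Lambda$-Lipschitz on the unit ball. A net point nearest to $x^\star$ is therefore never deleted.

Consequently, $S$ can become empty only if $\Gamma>\delta^2$. Raising the level decreases $\Gamma$ by $\delta^2$ and preserves (6). This can happen at most $3/\delta^2$ times at one radius, so the algorithm does not abort while (6) holds.

**Shrinking is safe with high probability.** Call $S$ *active* if the probe in Lemma 3 returns a cut with probability greater than $\delta^2$. By Lemma 1(3), each draw from an active set causes a deletion with probability at least $\delta^2-2\delta^3\ge\delta^2/2$. The probability of ever ending step 2 at an active set is thus at most $N_0e^{-H\delta^2/2}\le\chi$.

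Outside this event, Lemma 3 applies at every shrinking step. The new ball contains $x^\star$. After rescaling, $\Gamma\le2/(1-\eta^2/2)^2<3$. Thus (6) persists, and the final ball contains $x^\star$. ∎

## APPENDIX F: PROOF OF THEOREM 2

**Upper bound.** Move $\frac\lambda2\|x\|^2$ from $q$ to $h$, where $\lambda=\lambda_{\min}(Q)$. A call to the new function with step $t$ is one call to the old function, with step $t/(1+t\lambda)$, at $z/(1+t\lambda)$. We may therefore assume $\|Q\|=L$.

Take $\tau=1/L$ and $f_0=f(x^\star)$, and write $\Delta(x)=2(f(x)-f(x^\star))/L$. Since $\mathbb Eq(X)\le q(\mathbb EX)+\frac L2\operatorname{Var}X$, we have

$$F(X)\ge\mathbb E\Delta(X)\ge\|d_X\|^2/\kappa.\tag{21}$$

The set $\mathcal D_f$ lies in the ball of radius $\sqrt\kappa$. By the Poincaré and Chebyshev inequalities, with probability at least $1/2$,

$$\sup_{v\in\mathcal D_f}\langle g,v\rangle\le\bar w:=\sqrt W+\sqrt{2\kappa}.$$

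For such $g$, every mixture satisfies

$$\langle g,d_X\rangle\le\bar w\,\mathbb E\sqrt{\Delta(X)}\le\bar w\sqrt{F(X)}.\tag{22}$$

Fix $\theta\in(0,1/2]$. Combining (21) and (22) with weights $\theta$ and $1-\theta$ shows that $f$ has $(\theta/\kappa,\ \bar w^2/(1-\theta))$-growth.

Apply Theorem 1 with $\eta=\theta/\kappa$, $x^0=0$, $r_0=1$, $\phi_0=0$ and $\chi=1/3$. Under (9), this gives

$$\ln\mathsf N_{\rm prox}\le\Big(\frac{1+3\theta}{2(1-\theta)}+o(1)\Big)W.$$

Let $\theta\downarrow0$.

**Lower bound.** Fix $\theta\in(0,1)$ and put $t=\sqrt{(1-\theta)W/n}$. Let

$$q(x)=\tfrac12(\|x\|^2+x_1^2),\qquad C_0=\{x:\|x\|=1,\ x_1^2=1-t^2\}.$$

Draw $x^\star$ uniformly from the unit sphere of $e_1^\perp$, and let $h$ be the indicator of $C_0\cup\{x^\star\}$.

Here $L=1$ and $f(x^\star)=1/2$. On $C_0$ we have $\Delta(x)=1-t^2$ and $\|x-x^\star\|^2\le2+2t$. Quadratic growth therefore holds with $\kappa=3$ for large $n$. Moreover,

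$$w(\mathcal D_f)\le\frac{t\sqrt n+2}{\sqrt{1-t^2}}\le\sqrt W$$

for large $n$. So every such instance belongs to the class.

Let $\bar z$ be the projection of $z$ onto $e_1^\perp$. We have $\max_{C_0}\langle z,x\rangle\ge t\|\bar z\|$. Also, $\|z-x^\star\|\le1/2$ implies $\bar z\ne0$ and $\langle\bar z,x^\star\rangle\ge\frac{\sqrt3}2\|\bar z\|$. A hit therefore requires $\langle\bar z,x^\star\rangle>t\|\bar z\|$.

By (10), this has probability at most $e^{-(n-1)t^2/2}$. By (12),

$$\mathsf N_{\rm prox}+1\ge\tfrac23\exp\big((1-\theta-o(1))W/2\big).$$

Let $\theta\downarrow0$. ∎

## APPENDIX G: PROOF OF THEOREM 3

Let $\mathcal K$ be the closed convex hull of $\mathcal D_C\cup\{0\}$. It lies in the unit ball and has width at most $\sqrt W$.

*Lemma 4:* Fix $\eta>0$. With probability $1-o(1)$ over independent $A$ and $g$,

$$\big(\sqrt m\|v\|-\|Av\|\big)_+^2+\langle g,v\rangle_+^2\le(1+\eta)W\quad\text{for all }v\in\mathcal K.\tag{23}$$

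The $o(1)$ term is uniform over the class.

*Proof:* For $\varphi\in[0,\pi/2]$, let

$$U_\varphi=\max_{v\in\mathcal K}\big\{\cos\varphi\,(\sqrt m\|v\|-\|Av\|)+\sin\varphi\,\langle g,v\rangle\big\}.$$

Condition on $g$. Apply (11) with $\mathcal U$ the sphere of radius $\cos\varphi$ and

$$\Xi(v)=-\cos\varphi\,\sqrt m\|v\|-\sin\varphi\,\langle g,v\rangle.$$

After averaging over $g$, we obtain

$$\mathbb P(U_\varphi>t)\le2\,\mathbb P\Big(\big|\sqrt m-\|g_1\|\big|+\max_{v\in\mathcal K}\langle g_3,v\rangle\ge t\Big),$$

where $g_3=g\sin\varphi-g_2\cos\varphi$ is standard Gaussian. The first summand has second moment at most $2$. The second has mean at most $\sqrt W$ and variance at most $1$. Hence $U_\varphi\le\sqrt W+W^{1/4}$ with probability $1-O(W^{-1/2})$.

Apply this to $j+1$ equally spaced angles, including both endpoints. The positive part of a vector in $\mathbb R^2$, if nonzero, has norm at most $1/\cos(\pi/(4j))$ times the vector's largest inner product with these directions. A sufficiently large fixed $j$ gives (23). ∎

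**Upper bound and stability.** Let $\rho>1$. Fix $\eta\le1/2$ small enough that $\rho/(1+\eta)^2>1+\eta$, and put $W'=(1+\eta)^2W$. By Markov's inequality, with probability $1-o(1)$ the matrix $A$ is such that (23) holds with probability at least $1/2$ over $g$. Also, $\|A\|^2\le9n$ with probability $1-o(1)$. The algorithm gives up if this norm bound fails.

Using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, we deduce from (23) that

$$m\|v\|^2+\langle g,v\rangle_+^2\le W'+(1+1/\eta)\|Av\|^2\qquad(v\in\mathcal K).$$

For every mixture, $d_X\in(\mathbb E\|X-x^\star\|)\,\mathcal K$, and

$$(\mathbb E\|X-x^\star\|)^2\le\operatorname{Var}X+\|d_X\|^2.$$

Consequently,

$$\Big(\frac m{W'}-1\Big)\|d_X\|^2+\frac{\langle g,d_X\rangle_+^2}{W'}\le\operatorname{Var}X+\frac{1+1/\eta}{W'}\|Ad_X\|^2.\tag{24}$$

Let $y=Ax^\star+\xi$ with $\|\xi\|\le\sigma$, where $\sigma=0$ in part 1. Choose $\tau=2(1+1/\eta)/W'$ and $f_0=\phi_0=-\sigma^2/2$. Then $\zeta\le2\tau\sigma^2$ and

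$$F(X)=\operatorname{Var}X+\tau\big(\|Ad_X-\xi\|^2+\sigma^2\big)\ge\operatorname{Var}X+\frac\tau2\|Ad_X\|^2.$$

By (24), $f$ has $(\alpha,W')$-growth with $\alpha=\min\{m/W'-1,\ 1-\eta\}$. For large $n$, we have $\alpha\ge\eta$.

Apply Theorem 1 with $x^0=0$, $r_0=1$ and $\chi=1/4$. It permits every accuracy $\varepsilon\ge K_\eta\sigma/\sqrt W$. The logarithm of the number of calls is at most

$$\tfrac12(1+3\eta)\max\{2W'-m,\ \eta W'\}+o(W).$$

Taking $\eta$ small proves part 3 and the upper bound in part 1.

**Lower bound.** Only $\rho<2$ needs proof. Fix $0<\theta<1-\rho/2$, and put

$$t=\sqrt{2(1-\theta)W/n},\qquad N=\big\lceil n^4\big(1-(t+1/n)^2\big)^{-n/2}\big\rceil.$$

By (9), $\ln N=(1-\theta+o(1))W$.

Draw $N$ independent uniform unit vectors, and take a $1/n$-net of the sphere with at most $(3n)^n$ points. By (10), the probability that some net point has inner product below $t+1/n$ with all $N$ vectors is at most $(3n)^ne^{-n^3/2}<1$. We may therefore fix a set $C_0$ of at most $N$ unit vectors with

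$$\max_{x\in C_0}\langle z,x\rangle\ge t\|z\|\quad\text{for all }z.\tag{25}$$

Draw $x^\star$ uniformly from the sphere, and put $C=C_0\cup\{x^\star\}$. With probability at least $1-Ne^{-2W}=1-o(1)$, all $x\in C_0$ satisfy $\langle x,x^\star\rangle\le2\sqrt{W/n}$. In that case, for large $n$,

$$w(\mathcal D_C)\le\frac{\sqrt{2\ln(N+1)}+1}{\sqrt{2-4\sqrt{W/n}}}\le\sqrt W.$$

So the instance belongs to the class with probability $1-o(1)$.

Let $a$ be the component of $x^\star$ in the row space of $A$. Its squared norm has the Beta$(m/2,(n-m)/2)$ law, so $\|a\|^2=(1+o(1))m/n$ with probability $1-o(1)$. Condition on such an $a$, on $A$, and on the algorithm's random choices. Then

$$x^\star=a+\sqrt{1-\|a\|^2}\,U,$$

where $U$ is uniform on the unit sphere of $\ker A$.

For fixed $z$, let $\hat z$ be its normalized component in $\ker A$, with $\hat z=0$ if that component vanishes. Cauchy–Schwarz gives

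$$\langle z,x^\star\rangle\le\|z\|\sqrt{\|a\|^2+\langle\hat z,U\rangle_+^2}.$$

By (25) and $t<\sqrt3/2$, either kind of hit requires $\langle z,x^\star\rangle>t\|z\|$. It thus requires $\langle\hat z,U\rangle>\sqrt{t^2-\|a\|^2}$. By (10), this has probability at most

$$\exp\Big(-\frac{n-m}2\big(t^2-\|a\|^2\big)\Big)=\exp\big(-(1-\theta-\rho/2-o(1))W\big).$$

Now (12) gives $\ln(1+\mathsf N_{\rm rec})\ge(1-\theta-\rho/2-o(1))W$. Let $\theta\downarrow0$.

**Impossibility for $\rho<1$.** Let $C$ be a fixed subspace of dimension $\lfloor W\rfloor$, so that $w(\mathcal D_C)^2\le W$. Draw $x^\star$ uniformly from its unit sphere. The oracle does not depend on $x^\star$.

The component of $x^\star$ in $C\cap\ker A$ has squared norm tending to $1-\rho$ in probability. Reversing its sign preserves both the law of $x^\star$ and the data. With probability $1-o(1)$, the two resulting signals are more than $2\varepsilon$ apart. Every algorithm therefore succeeds with probability at most $1/2+o(1)$. ∎
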